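# A short proof of the two-sided separation for causal bandits with a known graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the causal graph can discard the interventions that do not reach the reward. Anonymous (2026) proved that with $k$ such interventions the graph-blind characteristic time is of order $k$, while the graph-aware time is constant. We give a shorter proof with the same hypotheses and constants. Written in sample counts rather than proportions, the characteristic time is the value of a covering problem. The whole theorem then follows from changing one mean at a time and from the inequality $x^2+y^2\ge(x+y)^2/2$. No optimisation problem is solved and no outside result is used. We also reprove the two companion theorems for decoupled layered Markov decision processes (MDPs), the composition law and the guarantee for intervention-aware Track-and-Stop. The latter is proved without importing any earlier analysis of Track-and-Stop.

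## 1 Introduction

In a causal bandit, each arm sets one variable of a causal graph and returns a noisy reward (Lattimore et al., 2016). An arm whose variable has no directed path to the reward is called a branch. Its mean equals the baseline $\mu_0$, the mean reward without intervention. The other arms are ancestor arms. The characteristic time measures the samples needed to identify the best arm, per unit of $\log(1/\delta)$, at error probability $\delta$.

Consider the store example of Anonymous (2026). Two prices have mean revenues $1.0$ and $0.5$, the variance is one, and $k$ notifications are branches with $\mu_0=0.2$. A learner without the graph must exclude the possibility that a single notification has mean just above $1.0$. Only pulls of that notification bear on this possibility, and $2/0.8^2=3.125$ of them are needed per unit of $\log(1/\delta)$. These costs add over the notifications. A learner with the graph incurs none of them.

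We ask whether this accounting can serve as the proof. The original argument first computes the inner infimum of a max-min program at every allocation. It then repeats the computation for the graph-aware class. Our proof needs neither computation. It uses the known unnormalised form of the program (Graves & Lai, 1997; Chen et al., 2017) and compares constraints directly.

We make three contributions, and our theorems keep the numbers they have in Anonymous (2026). (i) We prove the main result, the two-sided separation, from the definitions (Theorem 1, Section 3). Appendix A.1 contains the entire argument, and Table 1 compares it with the original. (ii) We obtain the composition law and its lower bounds from the same covering problem (Theorem 2, Section 4). (iii) We derive both achievability rates from one pathwise bound on the stopping time (Theorem 3, Section 5). Theorem 1 does not depend on Sections 4 and 5.

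Table 1: The two proofs of Theorem 1.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Preparation | closed form of the inner infimum, by a density argument and a constrained minimisation in three cases | one rescaling |
| Blind lower bound | closed form and pigeonhole | raise one mean |
| Blind upper bound | closed form at the uniform allocation | $x^2+y^2\ge(x+y)^2/2$ |
| Graph-aware time free of $k$ | transfer of allocation mass | branches occur in no constraint |
| Reduction to the ancestor bandit | second closed form, by another density argument and three more cases | overwrite one mean |

## 2 Problem formulation

We recall the model of Anonymous (2026) and then restate the characteristic time in terms of covers (Lemma 1). The first definition gives the instances and the two learners.

**Definition 1 (Instances and model classes).** The finite arm set is $A=A^{\mathrm{anc}}\sqcup B$, with $|A^{\mathrm{anc}}|\ge2$ ancestor arms and $k=|B|$ branches. Under a mean vector $\mu\in\mathbb R^A$, each pull of $a$ returns an independent $N(\mu_a,\sigma^2)$ reward. The variance $\sigma^2>0$ and the baseline $\mu_0$ are known. The graph-blind and graph-aware classes are
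$$\mathcal M_{\mathrm{blind}}:=\mathbb R^A,\qquad \mathcal M_{\mathrm G}:=\Big\{\lambda\in\mathbb R^A:\ \lambda_j=\mu_0\text{ for all }j\in B,\ \max_{a\in A^{\mathrm{anc}}}\lambda_a>\mu_0\Big\}.$$

The graph enters only through the partition of $A$. When $\mu$ has a unique best arm $a^*$, every other arm $a$ is a *rival*, with gap $\Delta_a:=\mu_{a^*}-\mu_a$. The second definition is that of Garivier & Kaufmann (2016). We use the conventions $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$.

**Definition 2 (Alternatives and characteristic time).** Let $\mu\in\mathcal M$ have the unique best arm $a^*$. The set $\mathrm{Alt}_{\mathcal M}(\mu)$ consists of the vectors in $\mathcal M$ that have a unique best arm different from $a^*$. For $n\in\mathbb R_+^A$, and with $\Sigma_A$ the probability simplex on $A$, put
$$c_n(\mu,\lambda):=\sum_{a\in A}n_a\frac{(\mu_a-\lambda_a)^2}{2\sigma^2},\qquad T^*_{\mathcal M}(\mu)^{-1}:=\sup_{w\in\Sigma_A}\ \inf_{\lambda\in\mathrm{Alt}_{\mathcal M}(\mu)}c_w(\mu,\lambda).\tag{1}$$
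The subscripts "blind" and "G" refer to the two classes. The subscript "anc" refers to the ancestor bandit $\mu|_{A^{\mathrm{anc}}}$ with the class $\mathbb R^{A^{\mathrm{anc}}}$.

The third definition drops the requirement that the weights sum to one.

**Definition 3 (Cover).** A vector $n\in\mathbb R_+^A$ *covers* a set $\Lambda$ of mean vectors if $c_n(\mu,\lambda)\ge1$ for every $\lambda\in\Lambda$. Its *size* is $|n|:=\sum_a n_a$.

In words, a cover prescribes enough pulls to collect one unit of information against every member of $\Lambda$.

**Lemma 1 (Covering form).** $T^*_{\mathcal M}(\mu)=\inf\{|n|:\ n\text{ covers }\mathrm{Alt}_{\mathcal M}(\mu)\}$.

The proof is a rescaling and is given in Appendix A.1.

## 3 Main results for causal bandits

The theorem fixes the ancestor arms and lets the number of branches vary.

**Theorem 1 (Two-sided separation; Anonymous, 2026).** *Fix means $(\mu_a)_{a\in A^{\mathrm{anc}}}$, with $|A^{\mathrm{anc}}|\ge2$ and a unique maximiser $a^*$, and a baseline $\mu_0<\mu_{a^*}$. Put $\Delta_0:=\mu_{a^*}-\mu_0$, and let $\underline\Delta$ be the minimum of $\Delta_0$ and the gaps of the ancestor rivals. Let $\mu^{(k)}$ be obtained by appending $k$ branches of mean $\mu_0$. For every $k\ge1$,*

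*(i)* $\displaystyle \frac{2\sigma^2}{\Delta_0^2}\,k\ \le\ T^*_{\mathrm{blind}}(\mu^{(k)})\ \le\ \frac{4\sigma^2(|A^{\mathrm{anc}}|+k)}{\underline\Delta^2}$,

*(ii)* $T^*_{\mathrm G}(\mu^{(k)})=T^*_{\mathrm G}(\mu^{(1)})=:\bar T_{\mathrm G}\in(0,\infty)$,

*(iii)* $\displaystyle \frac{2\sigma^2}{\Delta_0^2\,\bar T_{\mathrm G}}\,k\ \le\ \frac{T^*_{\mathrm{blind}}(\mu^{(k)})}{T^*_{\mathrm G}(\mu^{(k)})}\ \le\ \frac{4\sigma^2(1+|A^{\mathrm{anc}}|)}{\underline\Delta^2\,\bar T_{\mathrm G}}\,k$.

*Under the further condition*
$$\mu_a\ge\mu_0\quad\text{for all }a\in A^{\mathrm{anc}},\tag{H}$$
*we have $T^*_{\mathrm G}(\mu^{(k)})=\bar T_{\mathrm G}=T^*_{\mathrm{anc}}(\mu)$ for every $k\ge0$.*

The proof is in Appendix A.1. In the store with $k=6$, every blind cover gives each notification at least $3.125$ pulls, and $16$ pulls of each of the eight arms form a cover. This gives the bounds $18.75$ and $128$ in (i).

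**Remark 1 (Two by-products).** A blind cover also covers the graph-aware alternatives. The proof therefore shows that its ancestor entries sum to at least $\bar T_{\mathrm G}$ and its branch entries to at least $2\sigma^2k/\Delta_0^2$. Hence
$$T^*_{\mathrm{blind}}(\mu^{(k)})\ \ge\ \bar T_{\mathrm G}+\frac{2\sigma^2}{\Delta_0^2}\,k .$$
In the store, where $\bar T_{\mathrm G}=32$, this raises the lower bound from $18.75$ to $50.75$. The exact value reported by Anonymous (2026) is $55.06$. The proof also uses (H) for only one ancestor rival, which slightly weakens the sufficient condition in their Remark 3.

## 4 Extension to layered causal MDPs

In a decoupled layered causal MDP, every episode visits each of $H$ stages once, and the ancestors of a stage reward lie in that stage. Apply the truncated factorisation (Pearl, 2009) and sum out, in reverse topological order, the variables that are neither rewards nor their ancestors. What remains is a product with one factor per stage, and no branch variable occurs in it. So the stage rewards are independent, each depends only on its own arm, and branches have the baseline mean. Theorems 2 and 3 concern the resulting statistical model.

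**Definition 4 (Layered instances and protocols).** Stage $h\le H$ is a bandit as in Definition 1, with arms $A_h$ and a mean vector $\mu_h\in\mathcal M_h$ that has a unique best arm. The classes $\mathcal M_h$ are all graph-aware or all graph-blind, and $\mathcal M:=\prod_h\mathcal M_h$. The optimal policy $\pi^*(\mu)$ lists the best arms of the stages. An alternative is a member of $\mathcal M$ with a unique optimal policy different from $\pi^*(\mu)$.

An *episodic* strategy chooses one arm per stage at the start of each episode and stops after $N$ episodes. A *generative* strategy pulls one pair $(h,a)$ at a time and stops after $\tau$ pulls. Either may be randomised. A strategy is *$\delta$-correct relative to $\mathcal M$* if, on each member of $\mathcal M$ with a unique optimal policy, it stops almost surely and errs with probability at most $\delta$.

The times $T^*_{\mathrm{epi},\mathcal M}$ and $T^*_{\mathrm{gen},\mathcal M}$ are defined by (1), with the sum taken over all pairs $(h,a)$. The supremum is over $\Omega_{\mathrm{epi}}:=\prod_h\Sigma_{A_h}$ for the first and over the simplex $\Omega_{\mathrm{gen}}$ on all pairs for the second.

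The lower bounds below use the standard change-of-measure inequality. It is the only bandit result that we quote without proof. Write $\mathrm{kl}(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and let $N_a(t)$ count the pulls of $a$ in the first $t$ rounds.

**Fact 1 (Kaufmann et al., 2016, Lemma 1, Gaussian case).** *Let $\mu$ and $\lambda$ be mean vectors on the same finite arm set. Take a non-randomised adaptive sampling rule and a stopping time $\tau$ that is almost surely finite under both. For every event $E$ determined by the observations up to $\tau$,*
$$\sum_a\mathbb E_\mu[N_a(\tau)]\,\frac{(\mu_a-\lambda_a)^2}{2\sigma^2}\ \ge\ \mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\lambda(E)\big).$$

**Theorem 2 (Composition law and lower bounds; Anonymous, 2026).** *In Definition 4, write $T_h^*:=T^*_{\mathcal M_h}(\mu_h)$. Then (i) $T^*_{\mathrm{epi},\mathcal M}(\mu)=\max_hT_h^*$ and (ii) $T^*_{\mathrm{gen},\mathcal M}(\mu)=\sum_hT_h^*$. For $\delta\in(0,1/2)$, a strategy that is $\delta$-correct relative to $\mathcal M$ has (iii) $\mathbb E_\mu[N]\ge\mathrm{kl}(\delta,1-\delta)\max_hT_h^*$ if it is episodic and (iv) $\mathbb E_\mu[\tau]\ge\mathrm{kl}(\delta,1-\delta)\sum_hT_h^*$ if it is generative.*

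The proof is in Appendix A.2. A layered cover is a list of stage covers. The episodic protocol pays for the largest of them and the generative protocol pays for all of them.

## 5 Algorithm and guarantees

Intervention-Aware Track-and-Stop (IATS), due to Anonymous (2026), runs one copy of the procedure of Garivier & Kaufmann (2016) per stage. We first describe one copy. Let $\nu\in\mathbb R^K$, $K\ge2$, have a unique best arm $a^*$, and let $T^*(\nu)$ be its characteristic time relative to $\mathbb R^K$. For $n\in\mathbb R_+^K$ define
$$g(\nu,n):=\min_{b\ne a^*}\frac{(\nu_{a^*}-\nu_b)^2}{2\sigma^2(1/n_{a^*}+1/n_b)}.$$
This closed form is needed from here on because the algorithm is defined through it. The next lemma is the Gaussian case of results of Garivier & Kaufmann (2016). It also recovers the explicit max-min expression that Anonymous (2026) gives for $T^*_{\mathrm{anc}}$.

**Lemma 2 (Optimal allocation).** *The maximum of $g(\nu,\cdot)$ over the simplex is $1/T^*(\nu)\in(0,\infty)$. It is attained at a single point $w^*(\nu)$, which depends continuously on $\nu$.*

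The proof is in Appendix A.3. On vectors whose best arm is tied, set $g:=0$ and let $w^*$ be a fixed allocation.

**Definition 5 (Single-stage procedure).** Let $\hat\nu(t)$ and $\mathbf N(t)$ be the vectors of empirical means and counts after $t$ pulls. The first $K_0\ge K$ pulls cycle through the arms. For $t\ge K_0$, round $t+1$ is *forced* if $\min_aN_a(t)<\sqrt t-K/2$, and it then pulls a least-sampled arm. Otherwise it pulls an arm maximising $t\,w_a^*(\hat\nu(t))-N_a(t)$. Ties are broken in a fixed order. The procedure recommends the empirical best arm at time
$$\tau_\delta:=\inf\{t\ge K_0:\ g(\hat\nu(t),\mathbf N(t))\ge\beta(t,\delta)\},\qquad\beta(t,\delta):=\log\frac{(K-1)\zeta(2)t^3}{\delta},$$
where $\zeta(2)=\sum_{s\ge1}s^{-2}$.

The sampling rule does not involve $\delta$. We let it run forever, so that all the times $\tau_\delta$ are defined on one trajectory.

**Lemma 3 (Single-stage guarantee).** *(a) For every $T>T^*(\nu)$ there is an integrable random variable $R\ge0$ such that $\tau_\delta\le T\log(1/\delta)+R$ for all $\delta\in(0,1)$. (b) For each $\delta\in(0,1)$, the recommendation is wrong with probability at most $\delta$.*

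The proof is in Appendix A.4. IATS applies Definition 5 to the $K_h$ ancestor arms of stage $h$, at confidence $\delta/H$. Call the resulting stopping time $\tau_h$. The generative variant takes $K_0=K_h$ and handles the stages in turn, so $\tau=\sum_h\tau_h$. The episodic variant takes $K_0=\max_hK_h$ and handles them in parallel. A finished stage repeats its recommendation and ignores the rewards, so $N=\max_h\tau_h$. The blind version uses all arms of each stage.

**Theorem 3 (Achievability by IATS; Anonymous, 2026).** *Let $\mathcal M$ be the graph-aware product class and let $\mu\in\mathcal M$ have a unique optimal policy. (i) Both variants of IATS are $\delta$-correct relative to $\mathcal M$ for every $\delta\in(0,1)$. The generative and episodic variants satisfy, respectively,*
$$\text{(ii)}\ \ \limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\le\sum_hT^*_{\mathrm{anc}}(\mu_h),\qquad\text{(iii)}\ \ \limsup_{\delta\to0}\frac{\mathbb E_\mu[N]}{\log(1/\delta)}\le\max_hT^*_{\mathrm{anc}}(\mu_h).$$
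*When every stage satisfies (H), these rates match Theorem 2. The blind version satisfies (i) to (iii) on the blind product class, with $T^*_{\mathrm{blind}}(\mu_h)$ replacing $T^*_{\mathrm{anc}}(\mu_h)$.*

The proof is in Appendix A.5.

## 6 Related work

The three theorems are due to Anonymous (2026). We reuse, and prove again, three observations from that paper. They are the description of the graph-aware alternatives in ancestor coordinates, the reduction to alternatives that change one stage, and the union bound in Lemma 3(b).

Part (i) of Theorem 1 also follows from an inequality of Garivier & Kaufmann (2016, Section 2.2), which determines the Gaussian characteristic time within a factor two. Their Appendix A.4 proves its upper half from the closed form and its lower half through the optimality of Track-and-Stop. Barrier et al. (2022) give further bounds, again starting from the closed form. These results do not address the graph-aware class.

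The covering form is not ours. Programs of this type appear in Graves & Lai (1997) for regret. Chen et al. (2017) use them for pure exploration and bound their value below by a sum of inverse squared gaps. Raising a single mean is the device of Lai & Robbins (1985) and Kaufmann et al. (2016, Theorem 4). Our contribution is to carry all of Theorem 1 through in this form. In particular, the overwrite step shows that under (H) the graph-aware and ancestor problems have the same covers, without finding those covers.

For Lemma 3(a) we use quick convergence, a tool of sequential testing (Lai, 1981). Qin et al. (2017) showed that an integrable settling time for the means and proportions controls the sample complexity of best-arm identification. We verify this property directly for the tracking rule of Garivier & Kaufmann (2016), in place of the tracking and concentration lemmas that Anonymous (2026) imports from them. Examining an arm at its last pull is also a familiar step (see, for example, Locatelli et al., 2016). Poiani et al. (2025) give non-asymptotic guarantees for Track-and-Stop, and Degenne & Serré (2026) determine optimal identification rates in far more general models. We use neither result.

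## 7 Conclusion

The separation can be read from the constraints of a covering problem. Each branch carries a constraint of its own for the blind learner and appears in no constraint for the graph-aware learner. This gives Theorem 1 without the inner infimum, and the same formulation gives the composition law. The closed form is needed only for the algorithm. We keep the original assumptions of a known graph, Gaussian rewards and decoupled stages. We do not address the coupled case or achievability of the graph-aware time when it is smaller than the ancestor time.

## A Proofs

### A.1 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For $w\in\Sigma_A$ and $t>0$ we have $c_{tw}=t\,c_w$. So $tw$ covers the alternatives exactly when $t\ge1/\inf_\lambda c_w(\mu,\lambda)$. Take the infimum over $t$ and $w$. The zero vector covers only the empty set, for which both sides of the lemma vanish. □

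*Hypotheses.* Those of Theorem 1, with $k\ge0$ and $\mu=\mu^{(k)}$.

*Proof of Theorem 1.* We use Lemma 1 throughout.

*(i), lower bound.* Raise the mean of one rival $a$ to $\mu_{a^*}+\varepsilon$ and leave the other means unchanged. The result is a blind alternative, and it is also graph-aware if $a\in A^{\mathrm{anc}}$. Covering it means $n_a(\Delta_a+\varepsilon)^2\ge2\sigma^2$. Letting $\varepsilon\downarrow0$ gives
$$n_a\ \ge\ 2\sigma^2/\Delta_a^2.\tag{2}$$
Sum (2) over the $k$ branches, each of which has gap $\Delta_0$.

*(i), upper bound.* Let $\lambda$ be a blind alternative with best arm $b$. Put $x:=\mu_{a^*}-\lambda_{a^*}$ and $y:=\lambda_b-\mu_b$. Then $x+y=\Delta_b+\lambda_b-\lambda_{a^*}>\underline\Delta$, so
$$\sum_a(\mu_a-\lambda_a)^2\ \ge\ x^2+y^2\ \ge\ \tfrac12(x+y)^2\ \ge\ \tfrac12\underline\Delta^2.$$
Hence the constant vector $n_a=4\sigma^2/\underline\Delta^2$ is a cover. Its size is the claimed bound.

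*(ii).* No branch is best in a member of $\mathcal M_{\mathrm G}$. The graph-aware alternatives are therefore the members of
$$\Lambda:=\{\lambda\in\mathrm{Alt}_{\mathrm{anc}}(\mu):\ \max_a\lambda_a>\mu_0\},$$
extended by $\mu_0$ on the branches. They agree with $\mu$ on the branches, so $n$ covers them exactly when $n|_{A^{\mathrm{anc}}}$ covers $\Lambda$. Thus $T^*_{\mathrm G}(\mu^{(k)})$ is the infimum of the sizes of the covers of $\Lambda$, which is the same for all $k\ge0$. It is positive by (2) for an ancestor rival. It is finite because the constant vector above also covers the graph-aware alternatives.

*(iii).* Divide (i) by $\bar T_{\mathrm G}$ and note that $|A^{\mathrm{anc}}|+k\le(1+|A^{\mathrm{anc}}|)k$ when $k\ge1$.

*Under (H).* Work in the ancestor coordinates. Since $\Lambda\subseteq\mathrm{Alt}_{\mathrm{anc}}(\mu)$, it suffices to show that a cover $n$ of $\Lambda$ also covers every $\lambda$ with $\max_a\lambda_a\le\mu_0$. Pick an ancestor rival $b$, so that $\mu_b\ge\mu_0$. Overwrite $\lambda_b$ with $\mu_b+\varepsilon$. The new vector $\lambda'$ has the unique best arm $b$, whose mean exceeds $\mu_0$. So $\lambda'\in\Lambda$, and
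$$1\ \le\ c_n(\mu,\lambda')\ \le\ c_n(\mu,\lambda)+n_b\varepsilon^2/(2\sigma^2).$$
Let $\varepsilon\downarrow0$. The two sets have the same covers, and hence $T^*_{\mathrm G}(\mu^{(k)})=T^*_{\mathrm{anc}}(\mu)$. □

### A.2 Proof of Theorem 2

*Hypotheses.* Definition 4, with $\delta\in(0,1/2)$ in (iii) and (iv).

*Proof.* A vector $n=(n_h)_h$ covers the layered alternatives if and only if each $n_h$ covers $\mathrm{Alt}_{\mathcal M_h}(\mu_h)$. Necessity follows by changing stage $h$ alone. For sufficiency, every layered alternative is an alternative at some stage, and the other stages contribute non-negative terms to $c_n$.

*(i) and (ii).* By the rescaling in Lemma 1, the time of a protocol with allocation set $\Omega$ is the infimum of the $t>0$ for which $t\Omega$ contains a cover. Stage $h$ has covers of every size above $T_h^*$ and of no size below it. Membership in $t\Omega_{\mathrm{epi}}$ means $|n_h|=t$ for all $h$, which gives the maximum. Membership in $t\Omega_{\mathrm{gen}}$ means $\sum_h|n_h|=t$, which gives the sum.

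*(iii) and (iv).* Assume that the expected stopping time is finite, as the claim is otherwise trivial. Regard the pairs $(h,a)$ as the arms of one bandit, and an episode as $H$ consecutive pulls. Fact 1 extends to randomised strategies by conditioning on the random seed and applying Jensen's inequality to the jointly convex function $\mathrm{kl}$.

Let $E$ be the event that $\pi^*(\mu)$ is recommended. For every alternative $\lambda$ we have $\mathbb P_\mu(E)\ge1-\delta>\delta\ge\mathbb P_\lambda(E)$. So the right side of Fact 1 is at least $\kappa:=\mathrm{kl}(1-\delta,\delta)=\mathrm{kl}(\delta,1-\delta)$. The expected pull counts divided by $\kappa$ therefore form a cover. It lies in $(\mathbb E_\mu[N]/\kappa)\,\Omega_{\mathrm{epi}}$ or $(\mathbb E_\mu[\tau]/\kappa)\,\Omega_{\mathrm{gen}}$, according to the protocol. Apply (i) or (ii). □

### A.3 Proof of Lemma 2

*Hypotheses.* $\nu\in\mathbb R^K$, $K\ge2$, with unique best arm $a^*$ and gaps $\Delta_b$.

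*Proof.* The closure of the alternative set consists of the $\lambda$ with $\lambda_b\ge\lambda_{a^*}$ for some rival $b$. Indeed, slightly raising a largest rival coordinate turns any such vector into an alternative. With $x:=\nu_{a^*}-\lambda_{a^*}$ and $y:=\lambda_b-\nu_b$, the condition reads $x+y\ge\Delta_b$. By Cauchy–Schwarz, the minimum of $n_{a^*}x^2+n_by^2$ under this condition is $\Delta_b^2/(1/n_{a^*}+1/n_b)$. Both quantities are zero if a weight vanishes. Hence $\inf_\lambda c_n(\nu,\lambda)=g(\nu,n)$.

The function $g$ is jointly continuous wherever the best arm is unique, and it is positive at the uniform allocation. So its maximum over the simplex is attained and equals $1/T^*(\nu)\in(0,\infty)$.

If $w$ is a maximiser, then $T^*(\nu)w$ is a cover of least size. In the variables $z_a:=1/n_a>0$, the covers form the convex set given by $z_{a^*}+z_b\le\Delta_b^2/(2\sigma^2)$ for all $b\neq a^*$. The size $\sum_a1/z_a$ is strictly convex, so the maximiser is unique. Finally, if $\nu^{(i)}\to\nu$, every limit point of $w^*(\nu^{(i)})$ maximises $g(\nu,\cdot)$ and so equals $w^*(\nu)$. Compactness of the simplex gives continuity. □

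### A.4 Proof of Lemma 3

*Hypotheses.* The procedure of Definition 5 on a Gaussian bandit $\nu$ with unique best arm $a^*$.

*Proof.* Draw in advance an independent sequence of rewards for each arm, and let $\bar\nu_{a,m}$ be the average of the first $m$ rewards of $a$. Then $\hat\nu_a(t)=\bar\nu_{a,N_a(t)}$.

(a) Say that $X_t\to x$ *quickly* if, for every $\varepsilon>0$, there is an integrable random time from which on $\|X_t-x\|_\infty\le\varepsilon$. This property is preserved by pairing two sequences and by applying a map that is continuous at the limit.

*Counts.* For all $t$ beyond a deterministic constant, $m:=\min_aN_a(t)$ is at least $\sqrt t/2$. To see this, take $t$ large enough that $t/2\ge K_0$ and $\sqrt t/2\le\sqrt{t/2}-K/2$, and suppose $m<\sqrt t/2$. Then every round $s+1$ with $t/2\le s<t$ is forced and pulls an arm whose count is at most $m$. Each arm admits at most $m+1$ such pulls. Hence $\lfloor t/2\rfloor\le K(\sqrt t/2+1)$, which fails for large $t$.

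*Means.* For large $t$, a union bound over the arms and their possible counts gives
$$p_t:=\mathbb P\big(\|\hat\nu(t)-\nu\|_\infty>\varepsilon\big)\le2Kt\exp\big(-\varepsilon^2\sqrt t/(4\sigma^2)\big).$$
The last time at which this event occurs has expectation at most $\sum_t t\,p_t<\infty$. Thus $\hat\nu(t)\to\nu$ quickly. By Lemma 2, $w^*(\hat\nu(t))\to w:=w^*(\nu)$ quickly.

*Proportions.* Fix $\varepsilon>0$. Choose an integrable integer $S\ge\max(K_0,\varepsilon^{-2})$ such that $w_a^*(\hat\nu(s))\le w_a+\varepsilon$ for all $a$ and all $s\ge S$. If $s\ge S$ and round $s+1$ pulls $a$, then
$$N_a(s)\le(w_a+\varepsilon)s.$$
In a forced round this holds because $N_a(s)<\sqrt s\le\varepsilon s$. In any other round it holds because the numbers $s\,w_b^*(\hat\nu(s))-N_b(s)$ sum to zero, so the largest is non-negative.

Now consider the last pull of $a$ up to round $t$. Either it occurs by round $S$ or the display applies to it. In both cases $N_a(t)\le(w_a+\varepsilon)t+S$. For $t\ge S/\varepsilon$, each difference $N_a(t)/t-w_a$ is therefore at most $2\varepsilon$. These differences sum to zero, so each is at least $-2K\varepsilon$. Thus $\mathbf N(t)/t\to w$ quickly.

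*Stopping.* The function $g$ is continuous at $(\nu,w)$ and homogeneous of degree one in its second argument, and $\beta(t,1)/t\to0$. Hence
$$\frac{g(\hat\nu(t),\mathbf N(t))-\beta(t,1)}{t}\ \longrightarrow\ g(\nu,w)=\frac1{T^*(\nu)}\quad\text{quickly}.$$
The limit exceeds $1/T$, so the left side is at least $1/T$ from an integrable time $S'\ge K_0$ onwards. Since $\beta(t,\delta)=\beta(t,1)+\log(1/\delta)$, the stopping condition holds at every integer $t\ge\max(S',T\log(1/\delta))$. Take $R:=S'+1$.

(b) This is the union bound of Anonymous (2026, Lemma 10). Suppose that a rival $b$ is recommended when $a^*$ and $b$ have $i$ and $j$ pulls. The threshold is positive and increasing in $t$, and $i+j\le\tau_\delta$. The stopping condition then implies
$$\bar\nu_{b,j}-\bar\nu_{a^*,i}\ \ge\ \sigma\sqrt{2(1/i+1/j)\,\beta(i+j,\delta)}.$$
For fixed $b,i,j$, the left side is Gaussian with negative mean and variance $\sigma^2(1/i+1/j)$. So the event has probability at most $e^{-\beta(i+j,\delta)}$. Summing over the rivals and over $s=i+j$ bounds the error probability by
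$$\frac{\delta}{\zeta(2)}\sum_{s\ge2}\frac{s-1}{s^3}\ \le\ \delta.\qquad\square$$

### A.5 Proof of Theorem 3

*Hypotheses.* $\mu$ lies in the graph-aware product class and has a unique optimal policy.

*Proof.* The best arm of each stage is an ancestor arm, so it is also the unique best arm of the bandit on which that stage runs. By Lemma 3, every stage stops almost surely and errs with probability at most $\delta/H$. A union bound gives (i).

Choose any $T_h>T^*_{\mathrm{anc}}(\mu_h)$. Lemma 3(a) gives $\tau_h\le T_h\log(H/\delta)+R_h$, where $R_h\ge0$ is integrable and does not depend on $\delta$. Therefore
$$\sum_h\tau_h\le\Big(\sum_hT_h\Big)\log\frac H\delta+\sum_hR_h,\qquad\max_h\tau_h\le\Big(\max_hT_h\Big)\log\frac H\delta+\sum_hR_h.$$
Take expectations and divide by $\log(1/\delta)$. Letting $\delta\to0$ and then $T_h\downarrow T^*_{\mathrm{anc}}(\mu_h)$ proves (ii) and (iii). Under (H), Theorem 1 gives $T^*_{\mathrm{anc}}(\mu_h)=T^*_{\mathrm G}(\mu_h)$, so the rates match Theorem 2. For the blind version, apply the same argument to the full stage vectors $\mu_h\in\mathbb R^{A_h}$. □
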